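# A Short Proof for Revenue Maximization in Transportation Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In Transportation Network Pricing, we price the trips of a network with symmetric, positive integer travel times and route $k$ vehicles, each free to start anywhere, within a time horizon $T$. Bhawalkar, Kollias, and Purohit gave a 6-approximation to revenue for concave revenue functions and a 12-approximation in general, in time polynomial in $k$, $T$, and the input size. We give a short, self-contained proof of their theorem. Under the same assumptions, it achieves factor 4 with or without concavity. The proof uses no concave envelopes and no orienteering algorithm. Its only outside tools are shortest paths and Euler tours.

**2012 ACM Subject Classification** Theory of computation → Approximation algorithms analysis

**Keywords and phrases** Pricing, vehicle routing, Lagrangian relaxation

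## 1 Introduction

A fleet operator sells rides, but the resource it spends is driving time. A lower fare brings more riders to one trip, and the time used to carry them is lost to the others. Bhawalkar, Kollias, and Purohit [1] modeled this tradeoff as Transportation Network Pricing. Their main result [1, Theorem 12] approximates the optimal revenue within a factor of 12, and within a factor of 6 when the revenue of each trip is concave in its supply.

Their proof is a chain of reductions. It replaces revenue functions by concave envelopes and places the marginal revenues on the nodes of an undirected gadget graph. It then translates routes between the two graphs by halving and reversing paths. The resulting $k$-path orienteering problem is reduced greedily to the single-path problem [2], for which it invokes the primal-dual 2-approximation of Paul et al. [9]. Most of the difficulty lies in this last algorithm. This suggests a question:

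*Can we obtain the same guarantees directly, without solving an orienteering problem?*

### 1.1 Our Contributions

We show that it suffices to charge a rent $\lambda$ per unit of driving time. In Section 3 we study a model with profits and costs but no time horizon. A recursion with two cases finds a subgraph with at most $k$ components that is as profitable as any $k$ walks. It rests on the fact that the number of components of a forest is its number of nodes minus its number of edges.

In Section 4 we give each trip the price that maximizes its own profit after rent. We then run the recursion, double the resulting subgraph, and cut it into routes. Binary search for the rent gives a 4-approximation in the model of [1], in time polynomial in $k$, $T$, and the input size (Theorem 5). This implies both parts of [1, Theorem 12].

None of the reductions listed above is needed. Concavity never enters, and all $k$ vehicles are handled together. The work previously delegated to orienteering is done in full in Lemmas 2 and 4.

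### 1.2 Related Work

We know of no earlier proof of the theorem other than the one in [1]. The work closest to ours in technique is that of Dezfuli, Friggstad, Post, and Swamy [4]. They find a rooted tree whose prize-collecting cost is at most that of any collection of rooted walks, by lowering prizes and costs together, shortcutting, and contracting. Lemma 2 takes these three operations from them. Our adaptation lowers everything by one common amount in an undirected graph, which controls the number of components without any roots. Their paper also gives a combinatorial 3-approximation for orienteering, but substituting it into the analysis of [1] yields only the factors 8 and 16.

The idea of comparing a computed tree with an optimal path appears earlier in Chaudhuri, Godfrey, Rao, and Talwar [3], who build on Goemans and Williamson [7]. Liang, Tang, and Zhang [8] give a 2-approximation for unrooted prize-collecting forests with $k$ components, using primal-dual growth and dynamic programming.

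Searching for a Lagrange multiplier, and doubling a tree and cutting it into short paths, are standard in orienteering; see [4, 5]. Pricing against the shadow cost of a resource is standard in revenue management; see [6]. Recently, Ye, Chen, and Chen [10] used linear programming and tree packing to obtain a $1-e^{-1/2}-\varepsilon$ fraction of the optimum for one vehicle with a given start and fixed fares. Our proof does not invoke any of these results.

## 2 Model and Preliminaries

We use the model of [1]. There is a set $V$ of locations, and each ordered pair $e=(u,v)$ is a *trip*. Its length $l_e$ is a positive integer, equal to the length of $(v,u)$. At a nonnegative integer price $p$, the number of customers for $e$ is $d_e(p)$, a non-increasing integer function of $p$. The *price curve*

$$p_e(j)=\max\{p : d_e(p)\ge j\},\qquad j\ge 1,$$

is also non-increasing. We set $p_e(j)=0$ if no price attracts $j$ customers.

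We are given positive integers $k$ and $T$. A *route* is a possibly empty sequence of trips of total length at most $T$, each starting where the previous one ends. It may start anywhere and repeat trips. A solution consists of $k$ routes and a price $q_e$ for each trip. If the routes make trip $e$ a total of $s_e$ times, the revenue is

$$\sum_e q_e\min\{s_e,d_e(q_e)\}.$$

We write $\mathrm{OPT}$ for the maximum revenue, which is an integer.

As in [1], we use the bound $s_e\le kT$, take the values $p_e(1),\dots,p_e(kT)$ to be available, and allow running times polynomial in $k$, $T$, and the input size. We discard all trips longer than $T$. The reverse of each remaining trip also remains.

## 3 Profit Model: No Time Horizon

In this section $H$ is an undirected graph, with loops and parallel edges allowed. Its nodes have nonnegative rational weights, and its edges have rational weights of either sign. For a subgraph $F$, let $w(F)$ be the total weight of its nodes and edges. A walk may consist of a single node.

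▶ **Definition 1.** *The* score *of a collection of walks is the total weight of the distinct nodes they visit, plus $\min\{w_e,\,s_ew_e\}$ for each edge $e$ that they traverse $s_e\ge1$ times in total.*

Thus a gain is collected only once, while a cost is paid on every traversal.

▶ **Lemma 2.** *Given $H$ and $k\ge1$, we can find in polynomial time a subgraph $F$ with at most $k$ components such that $w(F)$ is at least the score of every collection of at most $k$ walks in $H$.*

**Proof.** We give a recursive algorithm, prove it correct by induction on the depth of the recursion, and then bound that depth.

*Case 1: some edge $e$ has $w_e\ge0$.* Contract $e$ into a node that carries the total weight of $e$ and its ends (one end, if $e$ is a loop), and keep all other edges. Any collection of walks survives the contraction with no smaller score. Solve the contracted instance. If the answer contains the new node, expand that node back into $e$ and its ends. This preserves both the weight and the number of components.

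*Case 2: all edges are negative.* Let $S$ be the set of nodes of positive weight. No score exceeds $w(S)$, so if $|S|\le k$ we return $S$ with no edges.

Otherwise, form a graph $K$ on $S$ with the same node weights. Join each pair of distinct nodes $u,v\in S$ that are connected in $H$ by an edge of weight $-\operatorname{dist}(u,v)$, where distances in $H$ use the lengths $-w_e$. Let $\varepsilon>0$ be the smallest absolute value of a node or edge weight of $K$. Obtain $K'$, with weights $w'$, by subtracting $\varepsilon$ from every node and adding $\varepsilon$ to every edge. Every forest $X$ in $K$ with $c$ components then satisfies

$$w(X)=w'(X)+c\,\varepsilon. \tag{1}$$

Solve $K'$ recursively. It has nonnegative nodes, nonpositive edges, and more than $k$ nodes. Hence, by deleting edges and adding isolated nodes, we can turn the answer into a forest $Q$ with *exactly* $k$ components without lowering its $w'$-weight. Return the union $F$ of the nodes of $Q$ and one shortest path in $H$ for each edge of $Q$. This subgraph has at most $k$ components. Also $w(F)\ge w(Q)$, because overlaps between the paths only save negative edges.

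Now take any collection of at most $k$ walks in $H$. Go through them one after another, keeping only the very first visit to each node of $S$. This gives a forest $P$ in $K$ consisting of $c\le k$ node-disjoint paths. The walks pay for every traversal, so their score is at most $w(P)$. In $K'$ the paths of $P$ have score $w'(P)$, so $w'(Q)\ge w'(P)$ by induction. By (1),

$$w(F)\ \ge\ w(Q)\ =\ w'(Q)+k\varepsilon\ \ge\ w'(P)+c\varepsilon\ =\ w(P).$$

*Running time.* Let the input have $n$ nodes and $m$ edges. The graph $K'$ is loopless and has an edge or a node of weight zero. The next call therefore contracts a non-loop edge or omits a node from $S$. So $|S|$ strictly decreases from each occurrence of Case 2 to the next. Case 1 removes an edge, and $K'$ has at most $n^2$ edges, so there are $O(m+n^3)$ calls. Once denominators are cleared, all weights stay integral, and each call multiplies the largest absolute weight by at most $3n$. All numbers thus have polynomial bit length. ◀

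## 4 Joint Price and Route Optimization via a Rent

Given a rent $\lambda\ge0$, which we choose at the end of the section, the algorithm has two stages.

**Set prices and select trips.** We price each trip separately, and apply Lemma 2 with the resulting profits as edge weights.

**Construct routes.** We traverse the selected trips by Euler tours, cut the tours into routes, and keep the best $k$.

### 4.1 Price Setting

For each trip $e$, let

$$w_e=\max_{1\le x\le kT}\ x\,\bigl(p_e(x)-\lambda l_e\bigr), \tag{2}$$

where $x$ ranges over integers. This value may be negative. Let $x_e$ attain the maximum, and set the price $q_e=p_e(x_e)$.

Let $H$ be the network with directions ignored, so that $(u,v)$ and $(v,u)$ become parallel edges when $u\ne v$. Give each edge $e$ weight $w_e$ and each node weight zero.

▶ **Lemma 3.** *The routes of an optimal solution, viewed as walks in $H$, have score at least $\mathrm{OPT}-\lambda kT$.*

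**Proof.** Suppose that the optimal solution makes trip $e$ a total of $s_e\ge1$ times and earns $r_e$ from it. Then $r_e\le j\,p_e(j)$ for some $1\le j\le s_e$: take $j$ to be the number of riders, or $1$ if there are none. By (2),

$$r_e-\lambda l_es_e\le j\bigl(p_e(j)-\lambda l_e\bigr)\le w_e
\quad\text{and}\quad
r_e-\lambda l_es_e\le s_e\bigl(p_e(1)-\lambda l_e\bigr)\le s_ew_e .$$

So $e$ contributes at least $r_e-\lambda l_es_e$ to the score. Sum over the trips made, and use $\sum_e l_es_e\le kT$. ◀

Let $F$ be the subgraph of $H$ given by Lemma 2, and put

$$R=\sum_{e\in F}x_eq_e,\qquad L=\sum_{e\in F}x_el_e .$$

Lemmas 2 and 3 give

$$R-\lambda L\ =\ w(F)\ \ge\ \mathrm{OPT}-\lambda kT. \tag{3}$$

### 4.2 Construction of the Routes

▶ **Lemma 4.** *In polynomial time we can find $k$ routes whose revenue at the prices $q_e$ is at least $R\big/\bigl(1+\tfrac{3L}{kT}\bigr)$.*

**Proof.** For each trip $e=(u,v)$ of $F$, take $x_e$ *loaded* arcs from $u$ to $v$, each of value $q_e$, and $x_e$ *empty* arcs from $v$ to $u$, of value zero. The loaded arcs have total value $R$ and total length $L$. By symmetry, the empty arcs also have total length $L$. In-degree equals out-degree at every node, so the arcs split into at most $k$ Euler tours, one for each component of $F$ that has an edge.

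Write each tour as a sequence of arcs and cut it greedily. Start a piece at the first loaded arc not yet covered, and extend it along the sequence as far as the limit $T$ allows. Repeat until all loaded arcs are covered, which is possible since no arc is longer than $T$. The pieces are routes, and each loaded arc lies in exactly one of them.

Let $a_1,\dots,a_h$ be the first arcs of the pieces of one tour. For each $i<h$, the stretch from $a_i$ to $a_{i+1}$, both included, is longer than $T$. These stretches contain each empty arc at most once and each loaded arc at most twice. Summing over the tours, the total number $N$ of pieces satisfies $(N-k)T\le3L$.

Keep the $k$ most valuable pieces, padding with empty routes if $N<k$. Since $N\le k+3L/T$, their value is at least $kR/(k+3L/T)$. They contain at most $x_e$ loaded copies of each trip $e$, and $d_e(q_e)\ge x_e$ whenever $q_e>0$. Their revenue is therefore at least their value. ◀

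It remains to choose the rent.

▶ **Theorem 5.** *Transportation Network Pricing, as defined in Section 2, has a deterministic 4-approximation algorithm for arbitrary non-increasing demand curves, running in time polynomial in $k$, $T$, and the input size. In particular, it has a 6-approximation for concave revenue functions and a 12-approximation for general ones.*

**Proof.** Given an integer guess $\gamma\ge0$, run the two stages with $\lambda=3\gamma/(4kT)$. Say that the guess *succeeds* if the resulting revenue is at least $\gamma/4$. If $\gamma\le\mathrm{OPT}$, then (3) gives

$$R\ \ge\ \gamma-\lambda kT+\lambda L\ =\ \frac{\gamma}{4}\Bigl(1+\frac{3L}{kT}\Bigr),$$

so the guess succeeds by Lemma 4.

We maintain integers $a<b$ such that $a$ succeeds and $b>\mathrm{OPT}$, starting from $a=0$ and $b=1+kT\sum_e p_e(1)$. While $b>a+1$, test $\lfloor(a+b)/2\rfloor$. It replaces $a$ if it succeeds. Otherwise it exceeds $\mathrm{OPT}$ and replaces $b$. After polynomially many tests we have $b=a+1$, and hence $a\ge\mathrm{OPT}$. The solution found for $a$ has revenue at least $a/4\ge\mathrm{OPT}/4$. ◀
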